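# A Direct Proof of the Greedy Bound for Adaptive Submodularity with Varying Query Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive submodular optimization with varying query sets, a learner repeatedly chooses a set of items from a random menu and observes their states. Fern, Goetschalckx, Hamidi-Haines and Tadepalli (2017) showed that $l$ steps of an $\alpha$-approximate greedy policy earn a $1-e^{-l/(\alpha k)}$ fraction of the best value attainable in $k$ steps. We give a short, self-contained proof of their theorem that needs neither permutation policies nor the greedy theorem of Golovin and Krause. We also show that the theorem depends on the definition of adaptive submodularity printed in their paper. Under the weaker definition of Golovin and Krause it holds for single items but fails for pairs. For that definition, the same short proof gives the exact worst-case ratio for every query size.

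## 1. Introduction

Greedy policies are a standard way to gather information under a budget, and adaptive submodularity (Golovin and Krause, 2011) is a standard way to analyze them. Motivated by crowd-sourced labeling, Fern et al. (2017) considered a model in which one query reveals several items and the menu of available queries is drawn afresh at each step. Their main result (Theorem 18) is that greedy selection keeps its usual guarantee, even against a policy that knows the distribution of the menus.

Their proof, the only one we know of, is a reduction. It builds a new ground set whose elements are the permutations of the queries. It then shows that policies over permutations lose no value, that the induced utility is adaptive monotonic and adaptive submodular, and that a greedy query is as good as a greedy permutation. Finally, it invokes the approximation theorem of Golovin and Krause.

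Our main contribution is a proof that needs none of these steps. We run the greedy policy and its competitor on the same hidden states, but with independent menus. Given what the greedy policy has seen, each menu of the competitor is distributed like the next menu of the greedy policy. Hence no step of the competitor adds more, in expectation, than one exact greedy step. This takes four displayed lines in the proof of Theorem 6, and no outside result is used.

One point about the statement needs care. Fern et al. require diminishing returns whenever one set of observed items contains another. Golovin and Krause require it only when the observed states also agree. Theorem 6 proves the result of Fern et al. in full, with their definition as printed. With the definition of Golovin and Krause, which may be the one they intended, the statement is false. Theorem 7 gives the best possible replacement. The application to active learning keeps its original guarantee (Section 3).

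Our argument draws on two lines of earlier work. The first is the analysis of greedy selection from a fixed ground set. The final recurrence is due to Nemhauser et al. (1978). Running one policy after another is the concatenation device of Golovin and Krause (2011), and the conditioning in Lemma 3 is standard in such arguments (see, e.g., Esfandiari et al., 2019). The second line is online allocation with i.i.d. arrivals. Kapralov et al. (2013), extending Devanur et al. (2011), compare one greedy step with an average step of the optimum by means of a linear program. That is the closest argument to ours. Their model has no hidden states, and an independent run of the competitor takes the place of their linear program.

## 2. Greedy Optimization with Varying Query Sets

Section 2.1 gives the definitions, Section 2.2 passes from items to sets, and Section 2.3 proves the main theorem. Section 2.4 treats the weaker definition and is not needed for that proof.

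### 2.1. Adaptive Submodularity

Let $E$ be a finite set of items, $O$ a finite set of states, and $\Phi:E\to O$ a random *realization*. We regard functions as sets of item-state pairs. A *partial realization* is a function $\psi$ from a subset $\mathrm{dom}(\psi)\subseteq E$ to $O$ with $\Pr[\psi\subseteq\Phi]>0$. A *query* is a set $q\subseteq E$, and asking it reveals the restriction $\Phi|_q$. The utility is a function $f:2^E\times O^E\to\mathbb R_{\ge0}$, and we abbreviate $f(S,\Phi)$ to $f(S)$.

**Definition 1** *The expected marginal benefit of a set $q$ given $\psi$ is*
$$\Delta(q\mid\psi)=\mathbb E\big[f(\mathrm{dom}(\psi)\cup q)-f(\mathrm{dom}(\psi))\ \big|\ \psi\subseteq\Phi\big].$$
*For an item $e$ we write $\Delta(e\mid\psi)=\Delta(\{e\}\mid\psi)$.*

**Definition 2** *(Fern et al., 2017, Section 2.1) The utility $f$ is* adaptive monotonic *if $\Delta(e\mid\psi)\ge0$ for all $e$ and $\psi$. It is* adaptive submodular *if $\Delta(e\mid\psi')\le\Delta(e\mid\psi)$ for all $e$ whenever $\mathrm{dom}(\psi)\subseteq\mathrm{dom}(\psi')$.*

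The first lemma says that $\Delta$ still measures the expected gain when the observations are collected adaptively.

**Lemma 3** *Consider a procedure that accesses $\Phi$ only through queries and whose other random inputs are independent of $\Phi$. Suppose that it observes $\psi$ in total and then names a set $q$. Then*
$$\mathbb E\big[f(\mathrm{dom}(\psi)\cup q)-f(\mathrm{dom}(\psi))\big]=\mathbb E\,\Delta(q\mid\psi).$$

**Proof** Fix the other inputs. If the procedure observes $\psi_0$ on some realization, then it runs identically on every realization containing $\psi_0$. So the event $\{\psi=\psi_0\}$ equals $\{\psi_0\subseteq\Phi\}$, and $q$ is constant on it. Apply Definition 1 on each such event and average. ∎

### 2.2. Extension to Query Sets

The main proof uses only the following property of the marginal benefits.

**Lemma 4** *If $f$ is adaptive monotonic and adaptive submodular, then every query $q$ satisfies*
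$$0\le\Delta(q\mid\psi')\le\Delta(q\mid\psi)\qquad\text{whenever }\psi\subseteq\psi'.\tag{1}$$

**Proof** Adding the items of $q=\{e_1,\dots,e_r\}$ one at a time gives, for any $f$,
$$\Delta(q\mid\psi)=\sum_{i=1}^r\mathbb E\Big[\Delta\big(e_i\ \big|\ \psi\cup\Phi|_{\{e_1,\dots,e_{i-1}\}}\big)\ \Big|\ \psi\subseteq\Phi\Big].\tag{2}$$
Each term is nonnegative. Replacing $\psi$ by $\psi'$ can only enlarge the domain in the $i$th term. By Definition 2, every value averaged in the new term is at most every value averaged in the old one. ∎

### 2.3. Extension to Varying Query Sets

Fix a family of queries $Q\subseteq2^E$. At step $t$ the learner is shown a nonempty *menu* $C_t\subseteq Q$. A step at which nothing is available can be represented by the menu $\{\emptyset\}$.

**Assumption 1** The menus are i.i.d. with an arbitrary distribution $P_c$ and are independent of $\Phi$.

**Definition 5** *A* policy *$\pi$ chooses $q_t\in C_t$ using the menus and answers seen so far, and possibly independent coins. Let $\psi_t=\Phi|_{q_1\cup\dots\cup q_t}$, with $\psi_0=\emptyset$. The* value *of $\pi$ after $t$ steps is $V(\pi,t)=\mathbb E f(\mathrm{dom}(\psi_t))$. For $\alpha\ge1$, the policy is* $\alpha$-approximate greedy *if at every step*
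$$\alpha\,\Delta(q_{t+1}\mid\psi_t)\ge\max_{q\in C_{t+1}}\Delta(q\mid\psi_t).$$

The value $V$ is written $V_{f^*,avg}$ by Fern et al. We can now prove their Theorem 18.

**Theorem 6** *Let $f$ be adaptive monotonic and adaptive submodular or, more generally, let Equation 1 hold for all $q\in Q$. Then for every $\alpha$-approximate greedy policy $\pi$, every policy $\pi^*$, and all positive integers $l,k$,*
$$V(\pi,l)\ge\big(1-e^{-l/(\alpha k)}\big)\,V(\pi^*,k).$$

**Proof** Run $\pi$ and $\pi^*$ on the same $\Phi$ with independent menus and coins, each seeing only its own answers. Stars mark the menus, queries and observations of $\pi^*$. Put
$$F(t,j)=\mathbb E f\big(\mathrm{dom}(\psi_t\cup\psi^*_j)\big),\qquad V_t=V(\pi,t)=F(t,0),\qquad V^*=V(\pi^*,k)=F(0,k).$$
Lemma 3 applies to the procedure that runs $\pi$ for $t$ steps, runs $\pi^*$ for $j$ steps, and names the next query of either one. Since $\Delta\ge0$, it follows that $F$ is nondecreasing in $t$. Moreover, for $0\le t<l$ and $0\le j<k$,

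$$
\begin{aligned}
F(t,j+1)-F(t,j)&=\mathbb E\,\Delta(q^*_{j+1}\mid\psi_t\cup\psi^*_j)&&(3)\\
&\le\mathbb E\max_{q\in C^*_{j+1}}\Delta(q\mid\psi_t)&&(4)\\
&=\mathbb E\max_{q\in C_{t+1}}\Delta(q\mid\psi_t)&&(5)\\
&\le\alpha\,(V_{t+1}-V_t).&&(6)
\end{aligned}
$$

Equation 3 is Lemma 3. Equation 4 uses Equation 1 and $q^*_{j+1}\in C^*_{j+1}$. Equation 5 holds because each of the two menus has distribution $P_c$ and is independent of $\psi_t$. Equation 6 is the greedy rule followed by Lemma 3.

Summing over $j$ gives
$$V^*=F(0,k)\le F(t,k)\le V_t+\alpha k\,(V_{t+1}-V_t),\tag{7}$$
that is, $V^*-V_{t+1}\le(1-\frac1{\alpha k})(V^*-V_t)$. As $V_0\ge0$, we obtain $V^*-V_l\le(1-\frac1{\alpha k})^lV^*\le e^{-l/(\alpha k)}V^*$. ∎

The proof is unchanged if $\pi^*$ is shown all $k$ of its menus in advance, so the bound holds against this stronger competitor too.

### 2.4. Extension to the Weaker Definition

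Call $f$ *GK-submodular* if $\Delta(e\mid\psi')\le\Delta(e\mid\psi)$ for all $e$ whenever $\psi\subseteq\psi'$. For adaptive monotonic $f$, this is the definition of Golovin and Krause (2011). Definition 2 is considerably stronger, since it forces $\Delta(e\mid\psi)$ to depend on $\psi$ only through its domain.

The proof of Theorem 6 does not rely on this rigidity. It needs Equation 1 only for $q\in Q$ and for domains that are unions of queries. That much is part of the conclusion of Lemma 15 of Fern et al., under either definition. So our proof covers every instance on which the conclusion of their lemma holds.

GK-submodularity alone does not give that conclusion. The terms of Equation 2 for $\psi$ and $\psi'$ are averages under different posteriors, so the termwise comparison can fail. The next theorem determines the resulting loss exactly.

**Theorem 7** *Let $f$ be adaptive monotonic and GK-submodular, and let every query in $Q$ have at most $s$ items, where $s\ge1$. For positive integers $l,k$, put $m=1+s(k-1)$. Then for every $\alpha$-approximate greedy policy $\pi$ and every policy $\pi^*$,*
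$$V(\pi,l)\ge\Big(1-\big(1-\tfrac1{\alpha m}\big)^l\Big)V(\pi^*,k).$$
*For all $s,k,l$ and $\alpha$ this constant is best possible, even if every query is always available.*

**Proof** Equation 2 shows that $\Delta(q\mid\psi)\ge0$. Listing $e$ first, it also shows that $\Delta(e\mid\psi)\le\Delta(q\mid\psi)$ for $e\in q$. For $\psi\subseteq\psi'$, Equation 2 and GK-submodularity therefore give
$$\Delta(q\mid\psi')\le\sum_{e\in q}\Delta(e\mid\psi)\le s\,\Delta(q\mid\psi).$$
Thus Equation 4 holds with an extra factor $s$. No factor is needed for $j=0$, because $\psi^*_0=\emptyset$. Equation 7 then holds with $\alpha m$ in place of $\alpha k$, and the bound follows as before.

To show that the constant is best possible we use decoys and a hidden target. Fern et al. (2017, Section 3.1), following Cuong et al. (2014), use such a device against the maximum entropy criterion.

*The instance.* The items are $l$ decoys and $n$ disjoint blocks $B_1,\dots,B_n$ of $sk$ items each. A target $\tau$ is uniform in $\{1,\dots,n\}$. Every decoy has state $0$, and every block item has state $\tau$. The queries, all always available, are the single decoys and the sets of $s$ items from one block. Let $d(S)$ count the decoys in $S$. For a parameter $\delta\in[0,1]$, define
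$$w(S)=\min\Big\{1,\ \frac{|S\cap B_\tau|+\mathbf 1[S\text{ meets a block other than }B_\tau]}{m}\Big\},$$
$$f(S)=1-(1-\delta)^{d(S)}\big(1-w(S)\big).$$

*The hypotheses hold.* For fixed $\tau$, the function $w$ is a truncated coverage function, so it is monotone and submodular. Adding a new item $e$ to $S$ increases $f$ by
$$\delta(1-\delta)^{d(S)}\big(1-w(S)\big)\qquad\text{or}\qquad(1-\delta)^{d(S)}\big(w(S\cup\{e\})-w(S)\big),$$
according as $e$ is a decoy or a block item. Both gains are nonnegative and nonincreasing in $S$.

At $S=\mathrm{dom}(\psi)$, these gains are the same for every target consistent with $\psi$. Indeed, if $S$ contains a block item, there is only one such target. Otherwise $w(S)=0$ and $w(S\cup\{e\})=1/m$ for every block item $e$, whatever the target. Given $\psi\subseteq\psi'$, we may therefore compute both $\Delta(e\mid\psi)$ and $\Delta(e\mid\psi')$ at a single target consistent with $\psi'$. This gives $0\le\Delta(e\mid\psi')\le\Delta(e\mid\psi)$.

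*The optimal value is 1.* Ask any block query, which reveals $\tau$. Then ask $k-1$ queries, each consisting of $s$ new items of $B_\tau$. This achieves $w=1$ and hence $f=1$, the largest possible value.

*The greedy value.* All block queries $q$ have the same value of $\beta=\mathbb E\,w(q)\le1$, and
$$\frac1m\le\beta\le\frac1m\Big(1+\frac{s-1}{n}\Big).$$
After $d$ decoys and nothing else, a block query has benefit $(1-\delta)^d\beta$ and a new decoy has benefit $(1-\delta)^d\delta$. With $\delta=\beta/\alpha$, asking the $l$ decoys in turn is therefore $\alpha$-approximate greedy. Its value is $1-(1-\beta/\alpha)^l$, which tends to the stated constant as $n\to\infty$. ∎

For $s=1$ we have $m=k$. The bound for varying single items (Fern et al., 2017, Theorem 14) thus holds under either definition. For pairs, the two definitions already give different answers.

**Example.** In the instance above, take $s=k=l=2$, $n=10$ and $\delta=3/8$. Then $m=3$ and $\beta=11/30<\delta$. Every exact greedy policy asks the two decoys and earns
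$$1-(5/8)^2=39/64<0.61<1-e^{-1},$$
while the optimum is $1$. Equation 1 fails here. A pair from $B_1$ has benefit $11/30$ at the start, but benefit $2/3$ after a pair from $B_2$ reveals that $\tau=1$. So Lemma 15 and Theorems 16 and 18 of Fern et al. do not extend to all adaptive monotonic, GK-submodular utilities.

## 3. Application: Active Multi-Label Learning

In the application of Fern et al., an item is an instance-label pair, and a query consists of the labels that one expert can supply for one instance. The learner chooses an available query with the largest *Gibbs error*,
$$1-\sum_{y\in O^q}\Pr[\Phi|_q=y\mid\psi\subseteq\Phi]^2.$$
The corresponding utility is the *version space reduction* $f(S,\phi)=1-\Pr[\Phi|_S=\phi|_S]$ (Cuong et al., 2013, 2014).

Golovin and Krause (2011) proved that this utility is GK-submodular. It also satisfies Equation 1, essentially because a query can be viewed as one item with a vector-valued state. In view of Section 2.4, we check this directly.

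**Corollary 8** *For any prior and any query family, the maximum Gibbs error policy satisfies the bound of Theorem 6 for version space reduction, with $\alpha=1$.*

**Proof** Fix $q$ and $\psi$. For $y\in O^q$, let $p_y=\Pr[\psi\subseteq\Phi,\ \Phi|_q=y]$, and let $p=\sum_yp_y$. Let $u_y$ be the unit vector indexed by $y$ in $\mathbb R^{O^q}$. Then
$$\Delta(q\mid\psi)=p-\frac1p\sum_yp_y^2=\min_z\sum_yp_y\,\|u_y-z\|^2,\tag{8}$$
where the minimum is attained at the weighted mean $z=\sum_y(p_y/p)u_y$. The last expression is nonnegative and nondecreasing in each $p_y$. Extending $\psi$ can only decrease each $p_y$, so Equation 1 holds. The middle expression is $p$ times the Gibbs error, and $p$ does not depend on $q$. The policy is therefore exactly greedy, and Theorem 6 applies. ∎

## 4. Conclusions

The greedy bound for varying query sets follows from one comparison between two runs that share their hidden states and have independent menus. The comparison needs diminishing returns for whole queries. This holds under the definition printed by Fern et al., and it holds for version space reduction. Under the item-level definition of Golovin and Krause, the same comparison gives the exact guarantee $1-(1-\frac1{\alpha m})^l$, where $m=1+s(k-1)$ and $s$ bounds the query size.
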